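# A Sharp Weak Regularity Lemma for Low-Rank Graphons

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the spectrum of a graphon gives a low-rank kernel whose values need not be probabilities, and clipping those values can destroy the low rank. We determine the cost of having both properties. Every graphon lies within cut distance $(1+o(1))/\log r$ of a graphon of rank at most $r$, and this order is optimal. Accuracy $\varepsilon$ therefore takes rank $2^{\Theta(1/\varepsilon)}$. Block models need $2^{\Theta(1/\varepsilon^2)}$ communities, even with mixed memberships and degree corrections. For high-dimensional geometric graphons we find the exact limiting $L^2$ error, in which the logarithm of the rank acts as a Fourier bandwidth. We also obtain the minimax risk of graphon estimators of a prescribed rank.

## 1 Introduction

A graphon is a symmetric function $f:[0,1]^2\to[0,1]$ giving the probability that two nodes of an exchangeable network are joined. Much of network statistics works with graphons of low rank. The usual justification is spectral: the $r$ leading eigenfunctions of any graphon reproduce it to within $r^{-1/2}$ in operator norm.

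This justification has a gap, because the truncated kernel may leave $[0,1]$ and then defines no random graph. The issue is visible in Fan et al. (2025), who aim to estimate a connection probability matrix and a graphon that both have low rank. Their estimator forms a rank-$r$ kernel and then clips it to $[0,1]$. Before this step the kernel need not be a graphon, and afterwards it need not have rank $r$. This suggests a basic question about their model class:

*How well can an arbitrary graphon be approximated by a kernel of rank $r$ that is itself a graphon?*

**Contributions.** Theorem 3.1 shows that the worst-case error has order $1/\log r$, in both cut norm and operator norm. Theorem 3.2 shows that it becomes $1/\sqrt{\log r}$ in cut norm if the factors must be nonnegative. There are thus three different scales.

| Approximating class | Rank for cut distance $\varepsilon$ |
|---|---|
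| Unconstrained kernels | at most $\varepsilon^{-2}$ (spectral truncation) |
| Graphons | $2^{\Theta(1/\varepsilon)}$ (Theorem 3.1) |
| Graphons with nonnegative factors | $2^{\Theta(1/\varepsilon^{2})}$ (Theorem 3.2) |

Theorem 3.3 gives an exact law for geometric graphons with $k$ latent coordinates. Graphons of rank $r$ reproduce precisely the link functions of bandwidth at most $2\log r/(\pi\sqrt k)$. Theorem 3.4 shows that approximating a clipped rank-$d$ kernel by a graphon, to small fixed accuracy, takes rank $e^{\Theta(\sqrt d)}$ in the worst case. Theorem 3.6 shows that the smallest rank at which an estimator from $n$ nodes can be minimax in cut distance is $e^{\Theta(\sqrt{\log n})}$.

**Literature review.** The weak regularity lemma of Frieze and Kannan (1999) gives two approximants at cut distance $\varepsilon$. One has rank $O(\varepsilon^{-2})$ but need not take values in $[0,1]$. The other is a block model with $2^{O(\varepsilon^{-2})}$ blocks. Lovász and Szegedy (2007) showed that $2^{\Omega(1/\varepsilon)}$ blocks may be needed, and Conlon and Fox (2012) improved this to $2^{\Omega(\varepsilon^{-2})}$. These bounds count blocks and do not give exponential bounds on rank. To our knowledge, the rank required of a graphon was known only to lie between a polynomial in $1/\varepsilon$ and $2^{O(\varepsilon^{-2})}$. Our hard instances belong to the same family as the Conlon–Fox example, in the form given by Cooper et al. (2018).

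In statistics, Klopp and Verzelen (2019) found the minimax risk in cut distance without a rank constraint. Klopp and Noskov (2025) study low-rank estimation of smooth graphons in operator norm. Seshadhri et al. (2020) and Chanpuriya et al. (2020) examine the expressive power of embeddings followed by a nonlinear link, so rank is measured before the link is applied.

Several of our tools are borrowed. Duality combined with polynomial approximation comes from the dense model theorem (Reingold et al., 2008; Gowers, 2010). Trevisan et al. (2009) construct bounded approximants of low circuit complexity. Passing from a factorization norm to rank by random projection is as in Lee and Shraibman (2009).

The scale $\sqrt k$ is familiar from approximate counting and quantum communication (Nayak and Wu, 1999; Razborov, 2003; Sherstov, 2011). Our lower bound follows Razborov in reducing a trace norm bound to a problem in one variable. We solve that problem with the three-lines theorem, which Polyanskiy et al. (2017) used similarly for population recovery. Theorem 3.2 rests on a rectangle inequality of Chakrabarti and Regev (2012).

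**Structure.** Section 2 defines the model classes. Section 3 states the results and the algorithm, Section 4 gives two examples, and Section 5 lists open questions. Proofs and technical lemmas are in the appendix.

**Notations.** Logarithms are natural, $c,C$ are positive absolute constants, and $\xi\sim N(0,1)$. We write $\operatorname{clip}(x)=1\wedge(0\vee x)$ and $(a\otimes b)(u,v)=a(u)b(v)$.

A *kernel* is a real symmetric $K\in L^2([0,1]^2)$, identified with its integral operator, and $\langle K,K'\rangle=\int KK'$. Its operator, $L^2$ and trace norms are $\|K\|_{\rm op}$, $\|K\|_2$ and $\|K\|_*$. Its cut norm is $\|K\|_\square=\sup_{S,T}|\int_{S\times T}K|$. We use the standard inequalities

$$
\|K\|_\square\le\|K\|_{\rm op}\le\|K\|_2,\qquad |\langle K,a\otimes b\rangle|\le4\|K\|_\square\quad\text{if }|a|,|b|\le1. \tag{1}
$$

A *step kernel* is constant on products of the parts of a finite partition of $[0,1]$, and is identified with its matrix of values. For a matrix $V$, let

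$$
\gamma_2(V)=\min\Big\{\max_i|a_i|\,\max_j|b_j|\ :\ V_{ij}=a_i^\top b_j\Big\},
$$

where the vectors lie in any Euclidean space. This is a norm that dominates $\max_{i,j}|V_{ij}|$. Taking tensor products shows that it is submultiplicative under entrywise products.

## 2 Low-rank Model Classes

Given a graphon $f$, draw $U_1,\dots,U_n$ independently and uniformly from $[0,1]$. Join each pair $i<j$ independently with probability $f(U_i,U_j)$, and let $A$ be the adjacency matrix.

Following Fan et al. (2025), let $\mathcal G_r$ be the set of graphons of the form

$$
g=\sum_{j=1}^r\lambda_j\,G_j\otimes G_j,\qquad 0\le g\le1,
$$

with orthonormal $G_j$ and real $\lambda_j$, possibly zero. Let $\mathcal N_r\subset\mathcal G_r$ consist of the graphons $\sum_{j=1}^r a_j\otimes b_j$ with $a_j,b_j\ge0$. This subclass contains every graphon $\theta(u)\theta(v)\,\pi(u)^\top B\,\pi(v)$ with nonnegative $\theta$, $\pi$ and $B\in\mathbb R^{r\times r}$. It thus contains all degree-corrected mixed-membership block models with $r$ communities.

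For a class $\mathcal C$ and any of the norms above, put

$$
e_\bullet(f,\mathcal C)=\inf_{g\in\mathcal C}\|f-g\|_\bullet .
$$

The cut distance $\delta_\square(f,g)$ is the infimum of $\|f-g\|_\square$ over relabelings of $g$ by measure-preserving bijections. Both classes are invariant under relabeling, so $e_\square$ is also the cut distance to the class. This distance controls subgraph counts: the homomorphism densities of a motif with $m$ edges differ by at most $m\,\delta_\square(f,g)$ (Lovász, 2012).

## 3 Methodology and Theory

### 3.1 Arbitrary Graphons: The Optimal Rate

**Theorem 3.1.** *As $r\to\infty$, with suprema over all graphons,*

$$
\frac{1-o(1)}{32\log r}\ \le\ \sup_f e_\square(f,\mathcal G_r)\ \le\ \sup_f e_{\rm op}(f,\mathcal G_r)\ \le\ \frac{1+o(1)}{\log r}.
$$

For the upper bound, we replace the rank constraint by a convex constraint on $\gamma_2$. By duality it then suffices to answer one test kernel $H$ at a time. The best answer without the constraint is $\mathbf 1\{H>0\}$. Smoothing this indicator at scale $\varepsilon$ loses $O(\varepsilon)$ and gives $\gamma_2\le e^{O(1/\varepsilon)}$.

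The gain over block models requires factors of both signs.

**Theorem 3.2.** *For all $r\ge2$,*

$$
\frac{c}{\sqrt{\log r}}\le\sup_f e_\square(f,\mathcal N_r)\le\frac{C}{\sqrt{\log r}}.
$$

### 3.2 Geometric Graphons: Rank as Bandwidth

Let $R_1,R_2,\dots$ be the Rademacher functions on $[0,1]$, and set

$$
Z_k=\frac1{\sqrt k}\sum_{j=1}^kR_j\otimes R_j .
$$

This is a step kernel with $2^k$ parts and rank $k$. As a random variable on $[0,1]^2$, it is a normalized sum of independent signs, so it converges in law to $\xi$. A link function $\psi:\mathbb R\to[0,1]$ defines the graphon $\psi(Z_k)$. In this model, nodes have $k$ binary attributes and connect according to how many of them agree.

For $\sigma\ge0$, let $\mathcal B_\sigma$ be the set of continuous $h:\mathbb R\to[0,1]$ whose distributional Fourier transform is supported in $[-\sigma,\sigma]$. We recall some classical facts (Boas, 1954; Hörmander, 1990). A bounded function has Fourier support in $[-\sigma,\sigma]$ if and only if it agrees almost everywhere with an entire function of exponential type at most $\sigma$. In that case

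$$
|h(z)|\le e^{\sigma|\operatorname{Im}z|}\sup_{\mathbb R}|h|,\qquad \sup_{\mathbb R}|h'|\le\sigma\sup_{\mathbb R}|h|. \tag{2}
$$

Hence $\mathcal B_0$ consists of constants. By Montel's theorem, $\mathcal B_\sigma$ is compact under locally uniform convergence.

**Theorem 3.3.** *Let $\psi:\mathbb R\to[0,1]$ be Borel and continuous almost everywhere. Suppose that $k\to\infty$ and $2\log r_k/(\pi\sqrt k)\to\sigma\in[0,\infty)$. Then*

$$
e_2\big(\psi(Z_k),\mathcal G_{r_k}\big)^2\ \longrightarrow\ \min_{h\in\mathcal B_\sigma}\mathbb E\big(\psi(\xi)-h(\xi)\big)^2 .
$$

The constant $2/\pi$ comes from the map $\tanh$, which sends the strip $|\operatorname{Im}z|<\pi/4$ conformally onto the unit disc. The lower bound uses this map and the construction uses its inverse.

We next determine the cost of clipping. Define

$$
\kappa(d,r)=\sup\big\{e_2(\operatorname{clip}(K),\mathcal G_r)\ :\ \operatorname{rank}K\le d,\ \|K\|_2\le1\big\}.
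$$

The supremum covers every rank-$d$ spectral truncation of a graphon.

**Theorem 3.4.** *For all $d\ge1$ and $r\ge2$,*

$$
\kappa(d,r)\le C\big(\sqrt d/\log r\big)^{1/3}.
$$

*As $d\to\infty$, we have $\kappa(d,r_d)\to0$ if and only if $\log r_d/\sqrt d\to\infty$.*

**Remark 3.5.** Suppose that a rank-$d$ kernel $K$ is within $\delta$ of a graphon in the *sup-norm*. Then $(K+\delta)/(1+2\delta)$ belongs to $\mathcal G_{d+1}$ and is within $2\delta$ of that graphon. Under the well-specified model and uniform error bounds of Fan et al. (2025), validity therefore costs only one extra dimension. The exponential cost arises when a low-rank model is used as an approximation.

### 3.3 Estimation with a Prescribed Rank

Algorithm 1 returns a probability matrix and a graphon, both of rank at most $r$, without clipping. Its first line is a semidefinite program. Indeed, $\gamma_2(V)\le\Gamma$ means that $V$ is the off-diagonal block of a positive semidefinite matrix with diagonal entries at most $\Gamma$.

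> **Algorithm 1.** Estimation within $\mathcal G_r$.
>
> **Require:** the adjacency matrix $A$ and a rank $r\ge3$.
>
> 1. Put $\Gamma=2r^{1/8}$. Among symmetric $V\in[0,1]^{n\times n}$ with $\gamma_2(V)\le\Gamma$, minimize the spectral norm of $(A-V)/n$ to within $1/\log r$.
> 2. Write $V_{ij}=a_i^\top b_j$ with $|a_i|,|b_j|\le\sqrt\Gamma$. Draw $m=\lfloor(r-1)/2\rfloor$ independent standard Gaussian vectors $\zeta_\ell$.
> 3. Put $Y_{ij}=m^{-1}\sum_{\ell}(a_i^\top\zeta_\ell)(b_j^\top\zeta_\ell)$ and $\delta=\max_{i,j}|Y_{ij}-V_{ij}|$.
> 4. Put $\hat P_{ij}=\big(\tfrac12(Y_{ij}+Y_{ji})+\delta\big)/(1+2\delta)$.
> 5. Output $\hat P$ and its step graphon $\hat f$ on $n$ equal intervals.

**Theorem 3.6.** *Uniformly in $n,r\ge2$,*

$$
\inf_{\hat f\in\mathcal G_r}\sup_f\ \mathbb E\,\delta_\square(\hat f,f)\asymp\frac1{\sqrt{\log n}}+\frac1{\log r},
$$

$$
\inf_{\hat f\in\mathcal N_r}\sup_f\ \mathbb E\,\delta_\square(\hat f,f)\asymp\frac1{\sqrt{\log n}}+\frac1{\sqrt{\log r}},
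$$

*where the infima are over estimators with values in the indicated class. Algorithm 1 attains the first rate whenever $r\ge3\vee(\log n)^2$.*

The unrestricted minimax rate $1/\sqrt{\log n}$ is thus first reached at rank $e^{\Theta(\sqrt{\log n})}$. Mixed-membership block models need $n^{\Theta(1)}$ communities to reach it.

## 4 Examples

Both examples are consequences of Theorem 3.3 as $k\to\infty$.

**Rare violations.** The kernel $K=\frac12+\frac1{10}Z_k$ has rank $k+1$ and eigenfunctions bounded by $1$. It leaves $[0,1]$ on a set whose measure tends to $\mathbb P(|\xi|>5)<10^{-6}$. For large $k$, the graphon $f=\operatorname{clip}(K)$ satisfies $\|f-K\|_2<3\times10^{-5}$. Yet graphons of rank $e^{o(\sqrt k)}$ eventually stay at distance more than $0.099$ from $f$. Asymptotically, they do no better than the Erdős–Rényi model.

**A sharp threshold.** Let $f=\frac12(1+\sin\omega Z_k)$ with $\omega>0$. Polynomials in $Z_k$ give kernels of rank $k^{O(1)}$ that approximate $f$ to any fixed $L^2$ accuracy. For graphons of rank $e^{\alpha\sqrt k}$, the error tends to zero if $\alpha\ge\pi\omega/2$ and has a positive limit if $\alpha<\pi\omega/2$.

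## 5 Discussion

Requiring a low-rank kernel to be a graphon changes its worst-case error from polynomial to logarithmic in the rank. The resulting rate is still the square of the rate for block models. The hard instances have many latent coordinates. For a graphon with a fixed Lipschitz constant on $[0,1]^2$, block averages already give error $O(1/r)$.

We leave three questions open. The first is the exact leading constant in Theorem 3.1. The second concerns $n\times n$ probability matrices: our lower bound uses $e^{\Theta(\log^2 r)}$ node types, so it does not settle the case where $r$ is a power of $n$. The third concerns sparse models $\rho_nf$ with $\rho_n\to0$. There the approximant may exceed $1$ before rescaling, and our lower bounds do not apply.

## A Proofs

We use the weak regularity lemma in the following form (Frieze and Kannan, 1999; Lovász, 2012). For every graphon $f$ and every $\eta\in(0,1)$, there is a step graphon $f'$ with at most $e^{C/\eta^2}$ parts such that $\|f-f'\|_\square\le\eta$.

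### Proof of Theorem 3.1

The middle inequality follows from (1).

**(Step 1: upper bound.)** For a kernel with $|K|\le1$,

$$
\|K\|_{\rm op}^4\le\int K(u_1,u_2)K(u_2,u_3)K(u_3,u_4)K(u_4,u_1)\,du\le4\|K\|_\square .
$$

The first inequality holds because the integral is the sum of the fourth powers of the eigenvalues. For the second, fix $u_3,u_4$ and apply (1).

Let $L=\log r$ be large. Weak regularity with $\eta=L^{-8}/4$ gives a step graphon $f'$ with $N$ parts such that

$$
\log(2N)\le CL^{16},\qquad \|f-f'\|_{\rm op}\le L^{-2}.
$$

Apply Lemma B.2 to $f'$ with $\theta=1-1/L$ and $\tau=\frac2\pi(L-22\log L)$. It gives a step graphon $V$ on the same partition with

$$
\gamma_2(V)\le\sqrt r\,L^{-10},\qquad \|f'-V\|_{\rm op}\le\frac1{(1-1/L)(L-22\log L)} .
$$

By Lemma B.3, some $g\in\mathcal G_r$ satisfies $\|V-g\|_\infty\le CL^{-2}$. The three errors sum to $(1+o(1))/L$, uniformly in $f$.

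**(Step 2: lower bound.)** Take $k=\lceil(8/\pi)\log^2r\rceil$ and $f=\mathbf 1\{Z_k>0\}$. With $\sigma=(2\pi)^{-1/2}$, we have

$$
\frac{2\log r}{\pi\sqrt k}\to\sigma,\qquad \langle f,Z_k\rangle\to\mathbb E(\xi\vee0)=\sigma .
$$

For $h\in\mathcal B_\sigma$, apply (2) to $h-\frac12$. Gaussian integration by parts then gives $\mathbb E[\xi h(\xi)]=\mathbb Eh'(\xi)\le\sigma/2$. Lemma B.4 with $\chi(x)=x$ therefore shows that

$$
\limsup_{r\to\infty}\ \sup_{g\in\mathcal G_r}\langle g,Z_k\rangle\le\sigma/2 .
$$

By (1), $\langle f-g,Z_k\rangle\le4\sqrt k\,\|f-g\|_\square$. Hence

$$
e_\square(f,\mathcal G_r)\ge\frac{\sigma/2-o(1)}{4\sqrt k}=\frac{1-o(1)}{32\log r}.\qquad\blacksquare
$$

### Proof of Theorem 3.2

The upper bound is weak regularity, since step graphons with $r$ parts belong to $\mathcal N_r$.

For the lower bound, take $q_k$ and $\beta$ from Lemma B.5. Let $k=k_0\vee\lceil\beta^{-1}\log_2(100r)\rceil$, where $k_0$ is a large absolute constant. Put $f=\mathbf 1\{Z_k>-2\}$, and let $g=\sum_{j\le r}a_j\otimes b_j\in\mathcal N_r$.

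**(Step 1: separation in $L^1$.)** Each term satisfies $0\le a_j\otimes b_j\le1$. After discarding zero terms and rescaling, we may assume $0\le a_j,b_j\le1$. Summing Lemma B.5 over $j$ gives

$$
\langle g,q_k-\tfrac23\rangle\ge-r2^{-\beta k}\ge-0.01 .
$$

Under the two product densities that make up $q_k$, the variable $Z_k$ converges in law to $N(4,1)$ and $N(-4,1)$. With $\Phi$ the standard normal distribution function, it follows that

$$
\langle f,q_k-\tfrac23\rangle\to\tfrac12\big(\Phi(6)+\Phi(-2)\big)-\tfrac23\Phi(2)<-0.13 .
$$

Thus $\langle g-f,q_k-\frac23\rangle\ge0.1$ if $k_0$ is large. Also $\|q_k-\frac23\|_2\le\|q_k\|_2\le(1+16/k)^{k/2}\le e^8$. By Cauchy–Schwarz,

$$
\int|f-g|\ge\|f-g\|_2^2\ge c_0:=10^{-2}e^{-16}.
$$

**(Step 2: separation in cut norm.)** Since $0\le g\le1$, we have $(f-g)(Z_k+2)=|f-g|\,|Z_k+2|$. By the central limit theorem, the set $\{|Z_k+2|\le c_0/2\}$ has measure at most $c_0/2$ if $k_0$ is large. Using (1),

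$$
c_0^2/4\le\langle f-g,Z_k+2\rangle\le4(\sqrt k+2)\,\|f-g\|_\square .
$$

The claim follows because $k\le C\log r$. $\blacksquare$

### Proof of Theorem 3.3

The minimum is attained because $\mathcal B_\sigma$ is compact. Write $D(h)=\mathbb E(\psi(\xi)-h(\xi))^2$.

**(Step 1: lower bound.)** Let $g_k\in\mathcal G_{r_k}$. Pass to a subsequence on which $\|\psi(Z_k)-g_k\|_2$ tends to its lower limit. Pass to a further subsequence on which Lemma B.4 holds, with limit $h\in\mathcal B_\sigma$. That lemma and the central limit theorem give

$$
\big\langle\psi(Z_k)-g_k,\ (\psi-h)(Z_k)\big\rangle\to D(h),\qquad \|(\psi-h)(Z_k)\|_2^2\to D(h).
$$

By Cauchy–Schwarz, $\liminf\|\psi(Z_k)-g_k\|_2^2\ge D(h)$.

**(Step 2: upper bound.)** If $\sigma=0$, constant graphons attain the limit. Otherwise fix $h\in\mathcal B_\sigma$ and $\theta\in(0,1)$, and set

$$
V_k=h\Big(\theta\sqrt k\,\operatorname{artanh}\big(\theta Z_k/\sqrt k\big)\Big).
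$$

We have $\gamma_2(Z_k/\sqrt k)\le1$ and $h(\theta\sqrt k\,\cdot)\in\mathcal B_{\theta\sigma\sqrt k}$. By Lemma B.1, $V_k$ is a step graphon with $\gamma_2(V_k)\le e^{\pi\theta\sigma\sqrt k/4}/(1-\theta)$. Lemma B.3 with $N=2^k$ gives $g_k\in\mathcal G_{r_k}$ such that

$$
\|V_k-g_k\|_\infty\le\frac{C\sqrt k}{1-\theta}\exp\Big(\frac{\pi\theta\sigma\sqrt k}{4}-\frac{\log r_k}2\Big)\longrightarrow0 .
$$

The convergence holds because $\frac12\log r_k\sim\pi\sigma\sqrt k/4$ and $\theta<1$.

Finally, $\theta\sqrt k\operatorname{artanh}(\theta x/\sqrt k)\to\theta^2x$ locally uniformly. Hence $\|\psi(Z_k)-g_k\|_2^2\to D(h(\theta^2\,\cdot))$. Let $\theta\uparrow1$ and minimize over $h$. $\blacksquare$

### Proof of Theorem 3.4

Put $L=\log r$, $\varepsilon=(\sqrt d/L)^{1/3}$ and $M=\sqrt d/\varepsilon^2=\varepsilon L$. Since $\kappa\le1$, we may assume $\varepsilon\le1/2$ when proving the inequality. Then $L\ge8\sqrt d$.

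**(Step 1: reduction to a step kernel.)** The spectral decomposition gives $K(u,v)=a(u)^\top Da(v)$. Here $D$ is a $d\times d$ diagonal matrix of signs and $\int|a|^2=\|K\|_*\le\sqrt d$. The set $\{|a|^2>M\}$ has measure at most $\varepsilon^2$, and on it we replace $a$ by $0$. Elsewhere we round $a$ to an $(\varepsilon/\sqrt M)$-net of the ball of radius $\sqrt M$. Such a net exists with at most $(1+2L)^d$ points.

This produces a step kernel $K'$ with $N$ parts, where $\gamma_2(K')\le M$ and $\log(2N)\le CL^3$. Outside a set of measure $2\varepsilon^2$ we have $|K-K'|\le2\varepsilon$. Therefore $\|\operatorname{clip}(K)-\operatorname{clip}(K')\|_2\le3\varepsilon$.

**(Step 2: smoothing.)** The function $q(x)=\operatorname{clip}(2M\tanh x)$ is $2M$-Lipschitz and satisfies

$$
q\big(\operatorname{artanh}(K'/(2M))\big)=\operatorname{clip}(K').
$$

Let $J$ be the probability density proportional to $(\sin(x/4)/x)^4$. It has a finite first moment and Fourier support $[-1,1]$. For $\tau=L/\pi$, the convolution $h=q*(\tau J(\tau\,\cdot))$ belongs to $\mathcal B_\tau$, and $\|h-q\|_\infty\le CM/\tau\le C\varepsilon$.

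Apply Lemma B.1 with $H=K'/M$ and $\theta=1/2$. It gives a step graphon $V$ with $\gamma_2(V)\le2r^{1/4}$ and $\|V-\operatorname{clip}(K')\|_\infty\le C\varepsilon$. By Lemma B.3, some $g\in\mathcal G_r$ satisfies

$$
\|V-g\|_\infty\le CL^{3/2}r^{-1/4}\le CL^{-1/3}\le C\varepsilon .
$$

This proves the inequality, and with it the sufficiency of $\log r_d/\sqrt d\to\infty$.

**(Step 3: necessity.)** Suppose that $\log r_d/\sqrt d$ is bounded along a subsequence. The kernel $K=(1+Z_{d-1})/2$ has rank $d$ and $\|K\|_2^2=1/2$. The link $\psi(x)=\operatorname{clip}((1+x)/2)$ is continuous and not analytic, so the minimum in Theorem 3.3 is positive for every finite $\sigma$. Since $\mathcal G_r$ increases with $r$, the quantity $\kappa(d,r_d)$ has a positive lower limit along this subsequence. $\blacksquare$

### Proof of Theorem 3.6

Let $f_A$ be the step graphon of $A$. We use two known bounds:

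$$
\sup_f\mathbb E\,\delta_\square(f_A,f)\le\frac C{\sqrt{\log n}},\qquad \inf_{\hat f}\sup_f\mathbb E\,\delta_\square(\hat f,f)\ge\frac c{\sqrt{\log n}}. \tag{3}
$$

The first follows from Lemma 10.16 of Lovász (2012). The second, in which the infimum is over all estimators, is Theorem 2 of Klopp and Verzelen (2019) with $n$ blocks and $\rho_n=1$.

By Theorem 3.1 and monotonicity in $r$, we have $\sup_fe_\square(f,\mathcal G_r)\asymp1/\log r$ for all $r\ge2$. An estimator with values in a class $\mathcal C$ always has loss at least $e_\square(f,\mathcal C)$. Together with (3) and Theorem 3.2, this proves both lower bounds. The upper bounds follow by approximating $f_A$ within the class and using (3).

For Algorithm 1, apply Lemma B.2 to $f_A$ with $\theta=1/2$ and $\tau=\log r/(2\pi)$. It shows that the matrix found in Line 1 satisfies $\|f_A-V\|_{\rm op}\le9/\log r$ as a step kernel. By Lemma B.3 and $\log n\le\sqrt r$, the output lies in $\mathcal G_r$ and $\mathbb E\|\hat f-V\|_\infty\le Cr^{-1/8}$. Now apply (3). $\blacksquare$

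## B Technical Lemmas

**Lemma B.1.** *Let $H$ be a step kernel with $\gamma_2(H)\le1$, let $h\in\mathcal B_\tau$, and let $0<\theta<1$. Then $V=h(\operatorname{artanh}(\theta H))$, defined pointwise, is a step graphon with*

$$
\gamma_2(V)\le\frac{e^{\pi\tau/4}}{1-\theta}.
$$

*Proof.* The function $\operatorname{artanh}$ maps the unit disc into the strip $|\operatorname{Im}z|<\pi/4$. By (2), $h\circ\operatorname{artanh}$ is analytic and bounded by $e^{\pi\tau/4}$ on the disc. Its Taylor coefficients $c_\ell$ are real, and $|c_\ell|\le e^{\pi\tau/4}$ by Cauchy's estimate. We have $V=\sum_{\ell\ge0}c_\ell\theta^\ell H^\ell$ with pointwise powers, and $\gamma_2(H^\ell)\le1$ for every $\ell$. Summing gives the bound. $\blacksquare$

**Lemma B.2.** *Let $f$ be a step graphon, $\tau>0$ and $0<\theta<1$. There is a step graphon $V$ on the same partition such that*

$$
\gamma_2(V)\le\frac{e^{\pi\tau/4}}{1-\theta},\qquad \|f-V\|_{\rm op}\le\varepsilon:=\frac2{\pi\theta\tau}.
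$$

*Proof.* Consider the distribution function of the Fejér density,

$$
\Psi(x)=\frac1\pi\int_{-\infty}^x\frac{1-\cos y}{y^2}\,dy .
$$

It belongs to $\mathcal B_1$, and $\Psi(-x)=1-\Psi(x)\le2/(\pi x)$ for $x>0$. Put $p(t)=\Psi(\tau\operatorname{artanh}(\theta t))$. Since $\operatorname{artanh}x\ge x$ on $[0,1)$,

$$
(t\vee0)-t\,p(t)=|t|\,\Psi\big(-\tau\operatorname{artanh}(\theta|t|)\big)\le\varepsilon\qquad(|t|\le1). \tag{4}
$$

Work in the finite-dimensional space of step kernels on the given partition. Let $\mathcal V$ be the set of graphons in this space that satisfy the stated bound on $\gamma_2$. It is compact and convex. The operator and trace norms are dual, so the minimax theorem gives

$$
\min_{V\in\mathcal V}\|f-V\|_{\rm op}=\max_{\|H\|_*\le1}\ \min_{V\in\mathcal V}\ \langle f-V,H\rangle .
$$

Fix $H=\sum_j\mu_j\,\phi_j\otimes\phi_j$, with orthonormal step functions $\phi_j$ and $\sum_j|\mu_j|\le1$. Put $w=(\sum_j|\mu_j|\phi_j^2)^{1/2}$. Let $\tilde H=H/(w\otimes w)$, with value $0$ where $w\otimes w=0$; note that $H$ vanishes there too.

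Where $w(u)>0$, the vector $a(u)=(|\mu_j|^{1/2}\phi_j(u)/w(u))_j$ has unit length. Moreover $\tilde H(u,v)=\sum_j\operatorname{sgn}(\mu_j)a_j(u)a_j(v)$. Thus $\gamma_2(\tilde H)\le1$, and $V=p(\tilde H)$ belongs to $\mathcal V$ by Lemma B.1. Using $0\le f\le1$ and (4),

$$
\langle f-V,H\rangle\le\int(w\otimes w)\big((\tilde H\vee0)-\tilde H\,p(\tilde H)\big)\le\varepsilon\Big(\int w\Big)^2\le\varepsilon\int w^2\le\varepsilon.\qquad\blacksquare
$$

**Lemma B.3.** *Let $V\in[0,1]^{N\times N}$ be symmetric with $\gamma_2(V)\le\Gamma$, where $\Gamma\ge1$, and let $r\ge3$. Lines 2–4 of Algorithm 1 produce a symmetric $\hat P\in[0,1]^{N\times N}$ of rank at most $r$ with*

$$
\mathbb E\max_{i,j}|\hat P_{ij}-V_{ij}|\le C\,\Gamma\sqrt{\log(2N)/r}.
$$

*In particular, some realization satisfies this bound.*

*Proof.* The matrix $(Y+Y^\top)/2$ has rank at most $2m$ and is entrywise within $\delta$ of $V$. Hence $\hat P$ has entries in $[0,1]$, has rank at most $2m+1\le r$, and is entrywise within $2\delta$ of $V$.

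If $\log(2N)>r$, the bound is trivial. Otherwise, note that $Y_{ij}$ is an average of $m$ independent products of two Gaussian variables, each of variance at most $\Gamma$. Each product has mean $V_{ij}$ and sub-exponential norm at most $C\Gamma$. Bernstein's inequality (Vershynin, 2018, Section 2.8) and a union bound give

$$
\mathbb P(\delta>t\Gamma)\le2N^2e^{-cm(t^2\wedge t)} .
$$

Integrating in $t$ and using $m\ge r/4$ proves the claim. $\blacksquare$

**Lemma B.4.** *Let $(k,r,g)$ run through a sequence with $g\in\mathcal G_r$, $k\to\infty$ and $2\log r/(\pi\sqrt k)\to\sigma<\infty$. There are a subsequence and an $h\in\mathcal B_\sigma$ such that*

$$
\langle g,\chi(Z_k)\rangle\to\mathbb E[h(\xi)\chi(\xi)] \tag{5}
$$

*for every Borel $\chi:\mathbb R\to\mathbb C$ that is continuous almost everywhere and grows at most exponentially.*

*Proof.* **(Step 1: a weak limit.)** The measure $B\mapsto\langle g,\mathbf 1\{Z_k\in B\}\rangle$ on $\mathbb R$ is nonnegative and dominated by the law of $Z_k$. Along a subsequence, these measures converge weakly to a measure dominated by $N(0,1)$. The limit has the form $h(x)\varphi(x)\,dx$, where $0\le h\le1$ and $\varphi$ is the standard normal density. The bound $\int e^{tZ_k}\le e^{t^2/2}$ for real $t$ gives uniform integrability, and (5) follows. It remains to locate the Fourier support of $h$.

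**(Step 2: a bound on a strip.)** For $S\subset\{1,\dots,k\}$, let $R_S=\prod_{j\in S}R_j$. These functions are orthonormal. The identity $e^{zx}=\cosh z\,(1+x\tanh z)$ for $x=\pm1$ gives

$$
F_g(s):=\frac{\langle g,e^{sZ_k}\rangle}{\cosh^k(s/\sqrt k)}=\sum_{S}\tanh^{|S|}(s/\sqrt k)\,\langle g,R_S\otimes R_S\rangle .
$$

For real $s$, the first expression is the average of $g$ under a probability density, so $0\le F_g(s)\le1$.

On the strip $|\operatorname{Im}s|\le\pi\sqrt k/4$, the function $F_g$ is analytic and $|\tanh(s/\sqrt k)|\le1$. Write $g=\sum_{j\le r}\lambda_jG_j\otimes G_j$. On this strip, Bessel's inequality gives

$$
|F_g(s)|\le\sum_{j}|\lambda_j|\sum_S\Big(\int G_jR_S\Big)^2\le\sum_j|\lambda_j|\le\sqrt r\,\|g\|_2\le\sqrt r .
$$

Applying Hadamard's three-lines theorem to each half of the strip, we obtain

$$
|F_g(s)|\le\exp\Big(\frac{2\log r}{\pi\sqrt k}\,|\operatorname{Im}s|\Big),\qquad|\operatorname{Im}s|\le\frac{\pi\sqrt k}4 . \tag{6}
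$$

**(Step 3: the Fourier support.)** For each fixed $s\in\mathbb C$, (5) gives

$$
F_g(s)\to e^{-s^2/2}\,\mathbb E[h(\xi)e^{s\xi}]=(h*\varphi)(s).
$$

By (6), the entire function $h*\varphi$ is bounded by $e^{\sigma|\operatorname{Im}s|}$. Its Fourier transform $\hat h\hat\varphi$ is therefore supported in $[-\sigma,\sigma]$. Since $\hat\varphi$ is smooth and has no zeros, the same holds for $\hat h$. After a change on a null set, $h\in\mathcal B_\sigma$. $\blacksquare$

**Lemma B.5** (Chakrabarti and Regev, 2012)**.** *Let*

$$
q_k=\frac12\prod_{j=1}^k\Big(1+\frac{4R_j\otimes R_j}{\sqrt k}\Big)+\frac12\prod_{j=1}^k\Big(1-\frac{4R_j\otimes R_j}{\sqrt k}\Big).
$$

*There is $\beta>0$ such that, for all large $k$ and all measurable $a,b:[0,1]\to[0,1]$,*

$$
\langle a\otimes b,\ q_k-\tfrac23\rangle\ge-2^{-\beta k}.
$$

*Proof.* Let $\nu_\rho$ be the law of a pair $(x,y)$, where $x$ is uniform on $\{\pm1\}^k$ and $y$ is obtained by flipping each coordinate independently with probability $(1-\rho)/2$. Lemma 2.5 of Chakrabarti and Regev (2012, arXiv numbering), with its parameter set to $1$, provides $\beta>0$ such that

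$$
\tfrac12\big(\nu_{4/\sqrt k}+\nu_{-4/\sqrt k}\big)(S\times T)\ge\tfrac23\,\nu_0(S\times T)-2^{-\beta k}
$$

for all large $k$ and all $S,T\subset\{\pm1\}^k$. The density of $\nu_\rho$ with respect to $\nu_0$ is $\prod_j(1+\rho x_jy_j)$. This proves the claim when $a$ and $b$ are indicators of unions of dyadic intervals of length $2^{-k}$.

In general, $\langle a\otimes b,q_k-\frac23\rangle$ is a bilinear function of the averages of $a$ and $b$ over these intervals. Its minimum is therefore attained at such indicators. $\blacksquare$
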